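# The Price of Lattice Initialization in Noise-Free Black-box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost when noise-free kernel optimization is initialized with a rank-1 lattice, as proposed by Lyu, Yuan and Tsang. For the squared exponential kernel, we determine the leading term of the logarithm of the worst-case regret for every lattice shape. Its coefficient is a Seshadri constant, which the covering and packing radii do not determine. We then compare the best lattice with the best adaptive algorithm by the number of evaluations needed to reach a small regret. The limiting ratio is $1$ in dimensions one and two, exactly $19/18$ in dimension three, and between $1.15^d$ and $13^d$ in large dimension $d$. Maximizing the packing radius can cost more: in the plane, the ratio is then at least $2/\sqrt3$. Finally, moving each point by a vanishing fraction of the packing radius removes the loss.

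## 1. Introduction

Bayesian optimization (BO) usually starts with a batch of evaluations at a fixed set of points. Lyu, Yuan and Tsang (2019) give a worst-case analysis of this phase. Their Algorithm 5 evaluates a space-filling set and then takes one upper confidence bound (UCB) step. For the squared exponential (SE) kernel on the unit cube, their Theorem 8 bounds its regret by $B\exp(c\log h/(2\sqrt h))$, where $h$ is the covering radius. To make $h$ small, their Algorithms 6 and 7 search for a rank-1 lattice with a large packing radius.

This scheme could be improved by a sharper analysis, by a better search criterion, or by leaving the class of lattices. We measure what each of these can gain.

The obstruction is that a lattice lies on a few parallel hyperplanes. The product of their equations, multiplied by a Gaussian, is an admissible objective that vanishes on the whole design. Most of the work lies in the converse, which is to show that other objectives cannot hide much better.

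We make four contributions.

- We prove a finite-sample regret lower bound for every lattice initialization, and we find the exact regret exponent of every lattice shape.
- We compare this exponent with the shortest vector of the dual lattice. They agree in the plane and on Euclidean balls. On cubes they agree up to a factor $O(\log d)$.
- We prove that lattices attain the minimax exponent on the cube if and only if $d\le2$. We find the exact loss for $d=3$ and show that the loss is $e^{\Theta(d)}$.
- We show that optimizing the packing or covering radius can increase the loss, and we construct perturbed lattices that have no asymptotic loss.

## 2. Related Work

Bull (2011) gives minimax rates for noise-free BO with Matérn kernels. Xu et al. (2024) give lower bounds through metric entropy, and Iwazaki (2025) analyzes noise-free GP-UCB. These works do not compare lattices with other designs.

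For SE interpolation on a cube, bounds of the form $\exp(c\log h/h)$ are classical, but $c$ is not sharp (Wendland, 2005; Rieger and Zwicknagl, 2010). In one dimension, Karvonen and Suzuki (2022) show that the error with $n$ points is $(n!)^{-1/2}$ up to exponential factors. Our reduction to weighted polynomials follows theirs. Karvonen and Oates (2026) prove the corresponding upper bound for Cartesian grids in every dimension.

Dick et al. (2025) and Sakai and Goda (2026) obtain rank-1 lattices whose covering and packing radii both have the optimal order. Marsaglia (1968) observed that $N$ lattice points lie on about $(d!N)^{1/d}$ or fewer parallel hyperplanes. The link between lattice rules and packings of $\ell_1$ balls is well known in trigonometric cubature (Cools and Lyness, 2001; Lyness, 2003). There the functions are periodic and the link follows from character sums, which do not apply directly to our non-periodic class.

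**Limitations of the covering radius bounds:** For good lattices, the existing bounds give regret $\exp(-cN^{1/d}\log N)$. Changing $c$ by a factor $a$ changes the required number of points by $a^{-d}$. A bound with an unspecified $c$ therefore cannot rank two such lattices, or decide whether any lattice is optimal.

**Relationship to bounds on Seshadri constants:** Our exponent $\kappa$ turns out to be the Seshadri constant (Demailly, 1992) of a toric variety at a general point. In terms of the lattice width $w$, Ambro and Ito (2020) prove $w/d\le\kappa\le w$, and Ito (2024) proves $\kappa\ge3w/4$ in the plane. Their results cover all polytopes. We prove $\kappa=w$ for symmetric planar bodies and $\kappa\ge w/(2\log 2d)$ for cubes. To our knowledge, these estimates and the connection with regret are new.

## 3. Notations and Symbols

The domain $K\subset\mathbb R^d$ is a centrally symmetric convex body, and "the cube" means $K=[0,1]^d$. A lattice $\Lambda$ always has full rank. Its dual is $\Lambda^*=\{h:\langle h,\ell\rangle\in\mathbb Z\text{ for all }\ell\in\Lambda\}$. Define
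$$\|h\|_K=\max_{x,y\in K}\langle h,x-y\rangle,\qquad w(\Lambda)=\min_{h\in\Lambda^*\setminus\{0\}}\|h\|_K .$$
On the cube, $\|h\|_K=\|h\|_1$.

For a finite set $A$, let $\alpha(A)$ be the least total degree of a nonzero polynomial vanishing on $A$. Let $\delta_d$ be the largest density of a lattice packing of $\ell_1$ balls, and $\omega_d$ the volume of the Euclidean unit ball. The total variation of a signed measure $\mu$ is $\|\mu\|$. Constants $C\ge1$ depend only on $K$ and the kernel and may change between lines.

## 4. Background and Problem Setup

Fix the kernel $k(x,y)=\exp(-\|x-y\|^2/(2\theta^2))$, with RKHS $\mathcal H_k$ on $K$. The objective satisfies $\|f\|_{\mathcal H_k}\le B$ and is observed exactly. The simple regret is $r_T=\max_Kf-\max_{t\le T}f(x_t)$.

Consider deterministic algorithms that evaluate a finite set $X\subset K$ and then $M\ge1$ adaptively chosen points. Let $\mathcal R(X,M)$ be the infimum of their worst-case simple regrets. The largest posterior standard deviation is
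$$\sigma(X)=\sup\{f(x):x\in K,\ \|f\|_{\mathcal H_k}\le1,\ f|_X=0\},$$
and
$$B\inf_{|Y|\le M}\sigma(X\cup Y)\le\mathcal R(X,M)\le2B\sigma(X).\tag{1}$$
For the left inequality, let $Y$ be the adaptive queries made when $f=0$. Every $f$ vanishing on $X\cup Y$ produces the same run and has regret $\max_K f$. The right inequality is the bound of Lyu et al. (2019, proof of Theorem 7) for one UCB step. Both arguments also apply to their adversarial regret under the worst history.

**Lattice designs:** A design of $\Lambda$ is a set $X$ such that, for some shift $y$,
$$(\Lambda+y)\cap\operatorname{int}K\subset X\subset(\Lambda+y)\cap K.$$
A rank-1 lattice with $N$ points is $X=\Lambda\cap[0,1)^d$, where $\Lambda=\mathbb Z^d+\mathbb Z\,\mathbf b/N$ and $\gcd(b_1,\dots,b_d,N)=1$. Then $\det\Lambda=1/N$.

**Shapes:** We write $t_j\Lambda_j\to\Lambda$ if $t_j\Lambda_j=G_j\Lambda$ for matrices $G_j\to I$, and we call $\Lambda$ the shape of the sequence. By Mahler's compactness theorem, every sequence of rank-1 lattices with packing radius at least $cN^{-1/d}$ has a subsequence with a shape.

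## 5. Regret of Lattice Initialization

All proofs are in the appendices. The quantity that controls the regret is
$$\kappa(\Lambda)=\sup_{t>0,\ y\in\mathbb R^d}\frac{\alpha(\Lambda\cap(tK+y))-1}{t}.\tag{2}$$
It is positive because large translates of $tK$ contain a lattice simplex. It satisfies $\kappa(\Lambda/t)=t\kappa(\Lambda)$.

### 5.1 Lower Bound for Every Lattice

**Theorem 1.** *For every design $X$ of a lattice $\Lambda$ and every $M\ge1$,*
$$\mathcal R(X,M)\ge B(Cn)^{-n/2},\qquad n=\kappa(\Lambda)+1+(d!M)^{1/d}.$$
*Moreover, $\kappa(\Lambda)\le w(\Lambda)$. On the cube, $w(\Lambda)^d\le d!\,\delta_d/\det\Lambda$.*

**Remark:** The constant does not depend on the lattice, so the bound applies to the output of any search over base vectors.

### 5.2 Exact Regret Exponent

**Theorem 2.** *Suppose $t_j\to\infty$ and $t_j\Lambda_j\to\Lambda$. Let $X_j$ be a design of $\Lambda_j$, and let $1\le M_j=o(t_j^d)$. Then*
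$$\log\mathcal R(X_j,M_j)=-\left(\tfrac12\kappa(\Lambda)+o(1)\right)t_j\log t_j .$$
*One UCB step after $X_j$ attains this rate.*

On the cube, define the *overhead* of a shape by
$$\Gamma(\Lambda)=\frac{d!}{\kappa(\Lambda)^d\det\Lambda}.$$
For rank-1 lattices with $N$ points and shape $\Lambda$, Theorem 2 becomes
$$\log\mathcal R=-\frac{1+o(1)}{2d}\left(\frac{d!\,N}{\Gamma(\Lambda)}\right)^{1/d}\log N.\tag{3}$$

**Remark:** The minimax regret over all algorithms satisfies (3) with $\Gamma=1$ (Lemma 13). Thus $N$ lattice points are worth $N/\Gamma(\Lambda)$ freely chosen points. The Cartesian grid has $\kappa=1$ and overhead $d!$.

### 5.3 Computing the Exponent

**Theorem 3.** *Let $\Lambda$ be a lattice in $\mathbb R^d$.*

*(a) If $d\le2$, then $\kappa(\Lambda)=w(\Lambda)$.*

*(b) On the cube with $d=3$,*
$$\kappa(\Lambda)\ge\min\left\{w(\Lambda),\left(\frac{19}{4\det\Lambda}\right)^{1/3}\right\}\ge0.94\,w(\Lambda).$$
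*For $\Lambda_{38}=\mathbb Z^3+\mathbb Z(1,7,11)/38$, we have $\kappa=w=6$.*

*(c) On the cube in any dimension, $\kappa(\Lambda)\ge w(\Lambda)/(2\log 2d)$.*

*(d) If $K$ is a Euclidean ball in any dimension, then $\kappa(\Lambda)=w(\Lambda)$.*

**Remark:** For a rank-1 lattice, $w$ is the least $\|h\|_1$ over nonzero integer vectors with $\langle h,\mathbf b\rangle\equiv0\pmod N$. This is one more than the trigonometric degree of the lattice rule. It gives a computable search criterion that is exact in the plane.

## 6. Optimal Rank-1 Lattices

In this section and the next, $K$ is the cube. Let $T^*(\varepsilon)$ be the least $T$ with $\mathcal R(\emptyset,T)\le\varepsilon$. Let $N^*(\varepsilon)$ be the least size of a rank-1 lattice $X$ with $\mathcal R(X,1)\le\varepsilon$.

**Theorem 4.** *As $\varepsilon\to0$, the ratio $N^*(\varepsilon)/T^*(\varepsilon)$ tends to $\Gamma_d=\inf_\Lambda\Gamma(\Lambda)$. We have*
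$$\Gamma_1=\Gamma_2=1,\qquad\Gamma_3=\frac{19}{18},$$
*and for every $d\ge3$,*
$$1<\frac1{\delta_d}\le\Gamma_d\le e\sqrt d\,(4\pi)^d .$$
*In particular, $1.15^d\le\Gamma_d\le13^d$ for all large $d$.*

**Remark:** (1) In the plane, $N=2t^2$ and $\mathbf b=(1,2t-1)$ give an optimal sequence. In dimension three, $\Lambda_{38}$ is an optimal shape. (2) The upper bound is not a consequence of Theorem 3(c), which would leave a factor $(\log d)^d$. It uses a different lattice.

## 7. Comparison with the Packing Radius Criterion

### 7.1 Lattices with Optimal Radii

Call a sequence of rank-1 lattices with $N_j\to\infty$ *packing-optimal* if the packing radius of $N_j^{1/d}\Lambda_j$ tends to the maximum over lattices of determinant one. Define *covering-optimal* in the same way, using the minimum covering radius. For large $N_j$, these lattice radii are the toroidal radii of the design.

**Theorem 5.** *(a) If $d=2$, the shape of any packing-optimal or covering-optimal sequence satisfies $2/\sqrt3\le\Gamma\le\sqrt3$.*

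*(b) For every $d$, there are a packing-optimal sequence and a covering-optimal sequence whose shapes satisfy $\Gamma\ge2^{-d}d!\,\omega_d=d^{d/2}e^{-O(d)}$.*

**Remark:** In the plane, optimizing either radius costs over 15% more points than the best rank-1 lattice. Both radii ignore the orientation of the lattice relative to the cube, and the regret depends on it.

### 7.2 Perturbed Lattice Construction

The loss in Theorem 4 can be removed while keeping the design space-filling. Let $\phi(x)$ be the vector of all monomials of degree at most $n$.

> **Algorithm 1: Perturbed Lattice Construction**
>
> **Input:** $N$ lattice points with packing radius $\rho$, a degree $n$, a regularizer $\lambda>0$.
>
> 1. Take the closed ball of radius $\rho/\log N$ around each point, intersected with the cube. Set $G=\lambda I$.
> 2. Repeat $N$ times: choose $x$ maximizing $\phi(x)^TG^{-1}\phi(x)$ over the unused balls, mark its ball as used, and add $\phi(x)\phi(x)^T$ to $G$.
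>
> **Output:** The set $X'$ of chosen points.

**Theorem 6.** *Take any sequence of rank-1 lattices with $N\to\infty$ and $\rho\ge cN^{-1/d}$. For suitable $n$ and $\lambda$, the regret $\mathcal R(X',1)$ satisfies (3) with $\Gamma=1$.*

**Remark:** The perturbation changes both radii by a factor $1+o(1)$. Table 1 collects the overheads.

| Design | $d=2$ | $d=3$ | Large $d$ |
|---|---|---|---|
| Cartesian grid | $2$ | $6$ | $d!$ |
| Packing-optimal, worst orientation | $\sqrt3$ | $\ge\pi$ | $\ge d^{d/2}e^{-O(d)}$ |
| Best rank-1 lattice | $1$ | $19/18$ | $e^{\Theta(d)}$ |
| Algorithm 1 | $1$ | $1$ | $1$ |

*Table 1: Evaluations needed relative to the best adaptive algorithm, as $\varepsilon\to0$.*

## 8. Conclusion

We determined the regret exponent of lattice initialization for the SE kernel. Lattices attain the minimax exponent only for $d\le2$, lose a factor $19/18$ for $d=3$, and lose an exponential factor in high dimension. For $d\ge4$, we do not know the exact value of $\Gamma_d$, or whether $\Gamma_d=1/\delta_d$. The overheads are limits at fixed dimension and lengthscale with exact observations. They do not predict performance at small budgets or after a long adaptive phase.

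## Appendix A. Proof of Theorem 1

The elements of $\mathcal H_k$ and their norms are (Steinwart et al., 2006)
$$f(x)=e^{-\|x\|^2/(2\theta^2)}\sum_\beta c_\beta x^\beta,\qquad\|f\|_{\mathcal H_k}^2=\sum_\beta\beta!\,\theta^{2|\beta|}c_\beta^2<\infty .\tag{4}$$
A polynomial $p=\sum c_\beta x^\beta$ of degree at most $n$ satisfies
$$\sum_\beta|c_\beta|\le C^n\max_K|p|.\tag{5}$$
To see this, interpolate $p$ on an equispaced grid of $(n+1)^d$ points in a fixed cube inside $K$. The absolute coefficients of the $r$-th univariate Lagrange polynomial sum to at most $(Cn)^n/(r!(n-r)!)\le(2eC)^n$.

**Lemma 7.** *Let $X\subset K$ be finite and let $n\ge1$ be an integer.*

*(a) If $\alpha(X)\le n$, then $\sigma(X)\ge(Cn)^{-n/2}$.*

*(b) Suppose that for each $x\in K$ there is a signed measure $\mu$ on $X$ with $\|\mu\|\le L$ and $\int p\,d\mu=p(x)$ whenever $\deg p<n$. Then $\sigma(X)\le(1+L)(C/n)^{n/2}$.*

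**Proof.** (a) Choose $p$ of degree at most $n$ that vanishes on $X$ and has $\max_K|p|=\max_Kp=1$. By (4) and (5), the function $e^{-\|x\|^2/(2\theta^2)}p$ has norm at most $C^n\sqrt{n!}$. Its maximum on $K$ is at least $1/C$.

(b) Let $f$ have norm at most one and vanish on $X$. Write its power series in (4) as $g=p+q$, where $p$ contains the terms of degree below $n$. By Cauchy–Schwarz, on $K$,
$$|q(x)|^2\le\sum_{r\ge n}\frac{(\|x\|/\theta)^{2r}}{r!}\le(C/n)^n .$$
Since $g$ vanishes on $X$, we have $g(x)=g(x)-\int g\,d\mu=q(x)-\int q\,d\mu$. Finally, $|f|\le|g|$. ∎

**Proof of Theorem 1.** Let $h\in\Lambda^*$ attain $w$. On $\Lambda\cap(tK+y)$, the form $\langle h,\cdot\rangle$ takes integer values in an interval of length $tw$. A product of at most $tw+1$ affine functions therefore vanishes on this set. Hence $\kappa\le w$.

By (2), $\alpha(X)\le\kappa+1$. For $s=\lfloor(d!M)^{1/d}\rfloor$, we have $\binom{s+d}d\ge(s+1)^d/d!>M$. So every $Y$ with $|Y|\le M$ has $\alpha(Y)\le s$. Multiplying polynomials gives $\alpha(X\cup Y)\le n$. Now apply (1) and Lemma 7(a), noting that $(Cn)^{-n/2}$ decreases for $n\ge1$.

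On the cube, the $\ell_1$ balls of radius $w/2$ centered at $\Lambda^*$ form a packing. Each has volume $w^d/d!$, which gives the last claim. ∎

## Appendix B. Proof of Theorem 2

A lower bound on $\alpha$ alone does not control $\sigma$, because a polynomial could be extremely small on the design. The next lemma supplies the required stability.

**Lemma 8.** *Let $A\subset\mathbb R^d$ be finite, with $0\in A$ and $\alpha(A)>a$ for an integer $a\ge1$. Let $A_s=A+\dots+A$ with $s$ summands. There is a constant $C_A$ such that, for every $s\ge1$ and $x\in\mathbb R^d$, some signed measure $\mu$ on $A_s$ satisfies*
$$\|\mu\|\le C_A^s\,e^{\|x\|_1},\qquad\int p\,d\mu=p(x)\quad\text{whenever }\deg p<sa .$$

**Proof.** Write $\hat\mu(z)=\int e^{\langle z,y\rangle}d\mu(y)$. The monomials of degree at most $a$ are linearly independent on $A$. So for each $|\beta|\le a$ there is a signed measure $\mu_\beta$ on $A$ with $\hat\mu_\beta(z)=z^\beta+O(\|z\|^{a+1})$.

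We work in the Banach algebra of real power series with norm $\|\sum c_\gamma z^\gamma\|_\rho=\sum|c_\gamma|\rho^{|\gamma|}$. Choose $\rho\le1$ so small that $\|\hat\mu_\beta-z^\beta\|_\rho\le\rho^a/2$ for all $|\beta|\le a$.

By grouping monomials, any $g$ can be written as $\sum_{|\beta|\le a}g_\beta z^\beta$, where $g_\beta$ is constant for $|\beta|<a$ and $\sum\|g_\beta\|_\rho\le\rho^{-a}\|g\|_\rho$. Replacing each $z^\beta$ by $\hat\mu_\beta$ leaves an error of norm at most $\|g\|_\rho/2$. Repeating the procedure on the error and summing gives new coefficients with
$$g=\sum_{|\beta|\le a}g_\beta\hat\mu_\beta,\qquad\sum_\beta\|g_\beta\|_\rho\le2\rho^{-a}\|g\|_\rho ,\tag{6}$$
where $g_\beta$ is again constant for $|\beta|<a$.

Put $C_A=2\rho^{-a}\max_\beta\|\mu_\beta\|\ge1$. We claim that for every $g$ and $s\ge0$ there is a measure $\mu$ on $A_s$ with
$$\|\mu\|\le C_A^s\|g\|_\rho,\qquad g-\hat\mu=O(\|z\|^{sa}).$$
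For $s=0$, take $\mu=0$. For $s\ge1$, apply the claim for $s-1$ to each $g_\beta$ in (6) with $|\beta|=a$, obtaining measures $\mu'_\beta$. Set
$$\mu=\sum_{|\beta|<a}g_\beta\mu_\beta+\sum_{|\beta|=a}\mu_\beta*\mu'_\beta .$$
This measure is supported on $A_s$, and (6) gives the norm bound. Also, $g-\hat\mu=\sum_{|\beta|=a}\hat\mu_\beta(g_\beta-\hat\mu'_\beta)$ vanishes to order $sa$.

To finish, take $g(z)=e^{\langle x,z\rangle}$, whose norm is at most $e^{\|x\|_1}$, and compare Taylor coefficients. ∎

**Proof of Theorem 2.** Center $K$ at the origin, write $\kappa=\kappa(\Lambda)$, and fix a small $\tau>0$. For large $j$,
$$(1-\tau)K\subset G_j^{-1}K\subset(1+\tau)K .$$
The function $\alpha$ is affinely invariant and increasing under inclusion, so (2) gives $\kappa(\Lambda_j)\le(1+\tau)t_j\kappa$. Theorem 1 now gives the lower bound on the regret.

For the upper bound, choose $A=\Lambda\cap(tK+y)$ with $a=\alpha(A)-1\ge(1-\tau)\kappa t$. After a lattice translation, $0\in A$.

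An affine map with linear part $t_jG_j^{-1}$ takes the shifted lattice of $X_j$ to $\Lambda$. It takes $K$ to a body $K_j$ of diameter $O(t_j)$ that contains $c_j+(1-\tau)t_jK$ for some $c_j$. Let $s=\lfloor(1-2\tau)t_j/t\rfloor$, and choose $\ell\in\Lambda$ at bounded distance from $c_j-sy$. Since $A_s\subset stK+sy$, we have $A_s+\ell\subset\Lambda\cap\operatorname{int}K_j$ for large $j$.

Every $x\in K_j$ has $\|x-\ell\|_1=O(t_j)$. By Lemma 8, the hypothesis of Lemma 7(b) holds for $X_j$ with $L=e^{O(t_j)}$ and $n=sa\ge(1-4\tau)\kappa t_j$. Therefore
$$\log\sigma(X_j)\le-\tfrac12(1-4\tau)\kappa\,t_j\log t_j+O(t_j).$$
Apply (1) and let $\tau\to0$. ∎

The proof also gives $\alpha(X_j)\ge sa$. Together with (2), this shows
$$\kappa(\Lambda)=\lim_{t\to\infty}\alpha(\Lambda\cap tK)/t .\tag{7}$$

## Appendix C. Proof of Theorem 3

Classical facts from the geometry of numbers used here and below can be found in Gruber and Lekkerkerker (1987).

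Consider the algebraic torus $\mathbb T=\mathbb C^d/i\Lambda^*$, with characters $\chi^\ell(z)=e^{2\pi\langle\ell,z\rangle}$ for $\ell\in\Lambda$. Let $\mathcal C\subset\mathbb T$ be an irreducible algebraic curve with multiplicity $m\ge1$ at $0$. Let $\widetilde{\mathcal C}$ be its smooth projective model. The branches of $\mathcal C$ at $0$ correspond to points $q\in\widetilde{\mathcal C}$ at which $z$ vanishes to order $m_q$, and $\sum m_q=m$.

For $p\in\widetilde{\mathcal C}$, define $v_p\in\Lambda^*$ by $\langle v_p,\ell\rangle=-\operatorname{ord}_p\chi^\ell$. Finitely many $v_p$ are nonzero, they sum to zero, and their span $V$ is nontrivial. Put
$$\deg_K\mathcal C=\sum_p\max_{x\in K}\langle v_p,x\rangle=\frac12\sum_p\|v_p\|_K .$$
If $\ell\in\Lambda$ is not orthogonal to $V$, then $\chi^\ell$ is a nonconstant meromorphic function on $\widetilde{\mathcal C}$. It takes the value $1$ at least $m$ times, counted with multiplicity. Counting its poles gives
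$$\frac12\sum_p|\langle v_p,\ell\rangle|\ge m.\tag{8}$$

**Lemma 9.** $\kappa(\Lambda)=\inf_{\mathcal C}\,(\deg_K\mathcal C)/m$.

**Proof.** We use Demailly's theorem (Lazarsfeld, 2004, Proposition 5.1.5 and Theorem 5.1.17). Let $L$ be an ample line bundle on an irreducible projective variety, and let $x$ be a smooth point. Let $s(t)$ be the largest order of jets at $x$ separated by $tL$. The theorem states that $s(t)/t$ tends to the Seshadri constant $\inf(L\cdot\mathcal C)/\operatorname{mult}_x\mathcal C$, where the infimum is over irreducible curves through $x$.

Both sides of the lemma are monotone and homogeneous of degree one in $K$. By approximation and scaling, we may assume that $K$ is a symmetric polytope with vertices in $\Lambda$.

Let $L$ be the associated ample bundle on the toric compactification of $\mathbb T$. The sections of $tL$ are spanned by the $\chi^\ell$ with $\ell\in\Lambda\cap tK$. They have no common zero, so $L\cdot\overline{\mathcal C}=\deg_K\mathcal C$. Since $\partial^\beta\chi^\ell(0)=(2\pi\ell)^\beta$, we have $s(t)=\alpha(\Lambda\cap tK)-1$. The lemma follows from (7). ∎

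**Lemma 10.** *If $\dim V\le2$, then $\deg_K\mathcal C\ge m\,w(\Lambda)$.*

**Proof.** Identify $\Lambda^*\cap V$ with $\mathbb Z^{\dim V}$. This sublattice is primitive, so every integer linear form on it comes from some $\ell\in\Lambda$. Hence (8) holds for all nonzero such forms. If $\dim V=1$, this proves the lemma.

Suppose $\dim V=2$. A symmetric planar body $Q$ with $\|\ell\|_Q\ge a$ for every nonzero integer vector $\ell$ has area at least $a^2/2$ (Makai, 1978). Indeed, its polar has area at most $16/a^2$ by Minkowski's theorem, and the product of the two areas is at least $8$ by Mahler's planar inequality.

Apply this to the zonogon $Z=\sum_p[-v_p/4,v_p/4]$, and to the symmetric body $Q$ whose width function is $\|\cdot\|_K$ restricted to $V$. We obtain $\operatorname{area}Z\ge m^2/2$ and $\operatorname{area}Q\ge w^2/2$.

Let $J$ be rotation by a right angle. Mixed area is additive over segments, so twice the mixed area of $Q$ and $JZ$ equals $\frac12\sum\|v_p\|_K$. Minkowski's mixed area inequality gives
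$$\deg_K\mathcal C\ge2\sqrt{\operatorname{area}Q\cdot\operatorname{area}Z}\ge mw .\qquad∎$$

The next lemma places disjoint neighborhoods around the periods, an idea used by Lazarsfeld (1996) for abelian varieties. We adapt the neighborhoods to the cube by mixing many scales.

**Lemma 11.** *Let $K$ be the cube. Let $\mu$ be a positive measure of mass at most one on a bounded interval $(0,R]$, and put $\eta(r)=\int_{(0,r)}a\,d\mu(a)$. Let $0<\nu\le\eta(\infty)$. If the translates by $\Lambda^*$ of*
$$\Omega=\Big\{y\in\mathbb R^d:\sum_j\eta(2|y_j|)<\nu\Big\}$$
*are pairwise disjoint, then $\kappa(\Lambda)\ge\nu$.*

**Proof.** *Reduction to finitely many scales.* Round the support of $\mu$ down to multiples of $\tau$, and discard the mass at zero. This lowers $\eta$ by at most $\tau$, so the hypotheses remain true with $\nu-d\tau$ in place of $\nu$. We may therefore assume that $\mu$ has finitely many atoms $a_r$, with masses $c_r$. Then $\eta$ is lower semicontinuous and takes finitely many values, so $\Omega$ is closed. It is bounded because $\nu\le\eta(\infty)$.

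*One variable.* For $a>0$ and $\zeta\in\mathbb C$, define
$$\varphi_a(\zeta)=a\log\cosh\frac{\pi\operatorname{Re}\zeta}a,\qquad
\psi_a(\zeta)=\begin{cases}a\log|\sinh(\pi\zeta/a)|,&|\operatorname{Im}\zeta|\le a/2,\\ \varphi_a(\zeta),&\text{otherwise.}\end{cases}$$
Since $|\sinh(s+it)|^2=\sinh^2s+\sin^2t$, the two pieces agree to first order where they meet. Thus $\psi_a$ is subharmonic. It is finite away from $0$ and equals $a\log|\zeta|+O(1)$ near $0$. Also, $\psi_a\le\varphi_a\le\pi|\operatorname{Re}\zeta|$.

*Several variables.* Call a set $S$ of pairs $(r,j)$ admissible if $\sum_{(r,j)\in S}c_ra_r\ge\nu$. For $z=x+iy$, put
$$\Phi(z)=\sum_{r,j}c_r\varphi_{a_r}(z_j),\qquad
u(z)=\max_{S\text{ admissible}}\Big[\sum_{(r,j)\in S}c_r\psi_{a_r}(z_j)+\sum_{(r,j)\notin S}c_r\varphi_{a_r}(z_j)\Big].$$
The function $u$ is plurisubharmonic and has the following properties.

- We have $u\le\Phi\le\pi\|x\|_1$.
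- Near the origin, $u\le\nu\log\|z\|+O(1)$.
- It is finite for $z\ne0$, because the set of all pairs with a given $j$ is admissible.
- If $y\notin\Omega$, then $u=\Phi$, because $\{(r,j):a_r<2|y_j|\}$ is admissible.

Define $U(z)=u(z-ih)$ when $y\in\Omega+h$ with $h\in\Lambda^*$, and $U=\Phi$ elsewhere. The translates of $\Omega$ are compact, disjoint and locally finite, and $\Phi$ does not depend on $y$. So $U$ agrees locally with a translate of $u$. It is therefore plurisubharmonic on $\mathbb T$.

*Restriction to a curve.* In a local coordinate $\zeta$ at $p\in\widetilde{\mathcal C}$, we have $2\pi x=v_p\log(1/|\zeta|)+O(1)$. Thus $U+\frac12\|v_p\|_1\log|\zeta|$ is bounded above near $p$ and extends subharmonically. At each branch $q$ through $0$, we have $U\le\nu m_q\log|\zeta|+O(1)$. Writing $[p]$ for a unit point mass, we obtain
$$\frac1{2\pi}\Delta U\ge\nu\sum_qm_q[q]-\frac12\sum_p\|v_p\|_1[p]\qquad\text{on }\widetilde{\mathcal C}.$$
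The left side has total mass zero, because $\widetilde{\mathcal C}$ is compact. Hence $\deg_K\mathcal C\ge\nu m$, and Lemma 9 completes the proof. ∎

**Proof of Theorem 3.** Theorem 1 gives $\kappa\le w$, so only lower bounds are needed. Part (a) follows from Lemmas 9 and 10.

(b) By Lemma 10, it remains to treat curves with $V=\mathbb R^3$. Put $s_j=\frac1{2m}\sum_p|v_{p,j}|>0$, so that $(\deg_K\mathcal C)/m=s_1+s_2+s_3$. By (8),
$$s_1|\ell_1|+s_2|\ell_2|+s_3|\ell_3|\ge1\qquad\text{for all }\ell\in\Lambda\setminus\{0\}.\tag{9}$$
Thus $\Lambda$ packs an octahedron of volume $1/(6s_1s_2s_3)$. Minkowski (1904) proved that $\delta_3=18/19$, so
$$(s_1+s_2+s_3)^3\ge27s_1s_2s_3\ge\frac{19}{4\det\Lambda}.$$
Since $w^3\le108/(19\det\Lambda)$, the right side is at least $\frac{361}{432}w^3>(0.94w)^3$.

The lattice $\Lambda_{38}$ contains $(1,7,11)/38$, $(7,11,1)/38$ and $(11,1,7)/38$. Adding (9) over these three vectors gives $s_1+s_2+s_3\ge6$.

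It remains to check that $w(\Lambda_{38})=6$. The dual consists of the integer vectors with $h_1+7h_2+11h_3\equiv0\pmod{38}$, and it contains $(3,-2,1)$. Every dual vector has even $\ell_1$ norm. Suppose $\|h\|_1\le4$, and change sign so that $h_3\ge0$. The possibilities are as follows.

- If $h_3=0$, then $h_1=-7h_2$, so $h=0$.
- If $h_3=1$, then $h_1+7h_2=-11$, which requires $|h_1|+|h_2|\ge5$.
- If $h_3=2$, then the linear form lies in $[8,36]$.
- If $h_3\in\{3,4\}$, then it lies in $\{26,32,33,34,40,44\}$.

Only $h=0$ is possible, so $w=6$ and $\kappa=6$.

(c) Apply Lemma 11 with $d\mu=da/(a\log2d)$ on $[w/(2d),w]$ and $\nu=w/(2\log2d)$. Here
$$\eta(r)=\frac{(\min(r,w)-w/(2d))_+}{\log2d},\qquad\eta(w)\ge\nu .$$
If $y\in\Omega$, then each $2|y_j|<w$ and $\sum_j(2|y_j|-w/(2d))<w/2$. Hence $\|y\|_1<w/2$, so the translates of $\Omega$ are disjoint.

(d) We use the radial multiplier of Glazyrin et al. (2023). By scaling, it suffices to prove $\kappa\ge1$ when $K$ has diameter one and $w>1$. Let $p$ have degree at most $2n$ and vanish on $\Lambda\cap\{\|x\|\le n+\sqrt n\}$. Put
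$$F(x)=p(x)\,\frac{\sin\pi\|x\|}{\prod_{j=-n}^n(\|x\|-j)} .$$
For a unit vector $u$ and real $s$, partial fractions give
$$F(su)=\sum_{j=-n}^nF(ju)\frac{\sin\pi(s-j)}{\pi(s-j)}.$$
Therefore $\sup_{\mathbb R^d}|F|\le(2n+1)F_0$, where $F_0=\max_{\|x\|\le n}|F|$.

The multiplier is an even entire function of $\|x\|$, and $|\operatorname{Im}(\sum z_j^2)^{1/2}|\le\|\operatorname{Im}z\|$. By the Paley–Wiener–Schwartz theorem, $\hat F$ is supported in the ball of radius $1/2$, with the convention $e^{-2\pi i\langle\xi,x\rangle}$.

Fix a Schwartz function $g$ whose Fourier transform equals $\det\Lambda$ near that ball and is supported in $\{\|\xi\|<w/2\}$. Poisson summation gives $F(x)=\sum_{\ell\in\Lambda}F(\ell)g(x-\ell)$. For $\|x\|\le n$, only terms with $\|x-\ell\|\ge\sqrt n$ survive. The rapid decay of $g$ yields $F_0\le(2n+1)F_0\cdot O(n^{-2})$, uniformly in $p$. So $p=0$ for large $n$, and (2) gives $\kappa\ge n/(n+\sqrt n)\to1$. ∎

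## Appendix D. Proof of Theorem 4

The first lemma is a form of the approximation theorem of Paz and Schnorr (1987).

**Lemma 12.** *For every lattice $\Lambda$ there are rank-1 lattices $\Lambda_t$, indexed by all large integers $t$, with $t\Lambda_t\to\Lambda$.*

**Proof.** Write $\Lambda^*=H\mathbb Z^d$. Choose nonsingular integer matrices $H_q$ with $H_q/q\to H$, and write their Smith forms as $H_q=U_qD_qV_q$. Let $S$ have ones on the superdiagonal and zeros elsewhere. Put $H_{q,s}=U_q(sD_q+S)V_q$.

The matrix $sD_q+S$ has a minor of order $d-1$ equal to one. So $\mathbb Z^d/H_{q,s}\mathbb Z^d$ is cyclic, and the dual of $H_{q,s}\mathbb Z^d$ is a rank-1 lattice. Let $q\to\infty$ slowly enough with $t$, and take $s=\lfloor t/q\rfloor$. Then $H_{q,s}/t\to H$. ∎

The benchmark is a dimension count, included for completeness. Put $n_\varepsilon=2\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Then $\frac12n\log n\sim\log(1/\varepsilon)$ exactly when $n\sim n_\varepsilon$.

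**Lemma 13.** *The regret $\mathcal R(\emptyset,N)$ satisfies (3) with $\Gamma=1$. Hence $T^*(\varepsilon)\sim n_\varepsilon^d/d!$.*

**Proof.** Every set of $N$ points has $\alpha\le(d!N)^{1/d}$, so (1) and Lemma 7(a) give the lower bound. For the upper bound, apply Lemma 8 to $A=\{0,e_1,\dots,e_d\}$ with $a=1$. The set $A_n/n$ lies in the cube and has $\binom{n+d}d\sim n^d/d!$ points. It satisfies Lemma 7(b) with $L=e^{O(n)}$. ∎

**Proof of Theorem 4.** *The limit.* If a rank-1 lattice with $N$ points has regret at most $\varepsilon$, Theorem 1 gives $\kappa\ge(1-o(1))n_\varepsilon$. Thus
$$N\ge\Gamma_d\,\kappa^d/d!\ge(1-o(1))\,\Gamma_d\,T^*(\varepsilon).$$
Conversely, fix any $\Lambda$. The lattices of Lemma 12 have $(1+o(1))t^d/\det\Lambda$ points. By Theorem 2, they reach regret $\varepsilon$ at $t\sim n_\varepsilon/\kappa(\Lambda)$. Hence $\limsup N^*/T^*\le\Gamma(\Lambda)$.

*Lower bounds.* Theorem 1 gives $\Gamma_d\ge1/\delta_d$. The density $\delta_d$ is attained, so $\delta_d=1$ would give a lattice tiling by $\ell_1$ balls. By a theorem of Minkowski, the facets of a convex lattice tile are centrally symmetric. The facets of the $\ell_1$ ball are simplices, so $\delta_d<1$ for $d\ge3$.

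Sphere packings have density at most $2^{-0.599d}$ for large $d$ (Kabatiansky and Levenshtein, 1978). If $\det\Lambda=1$, then $\|h\|_1\le\sqrt d\,\|h\|$ gives
$$w\le2^{0.401}\sqrt d\,\omega_d^{-1/d}=(1+o(1))\frac{2^{0.401}}{\sqrt{2\pi e}}\,d .$$
For large $d$, this is below $0.869\,d/e$. Since $d!\ge(d/e)^d$, we obtain $\Gamma_d\ge1.15^d$.

*Small dimensions.* For $d=1$, take $\Lambda=\mathbb Z$. For $d=2$, let $\Lambda^*$ have basis $(1,1),(1,-1)$. Then $\kappa=w=2$ and $\Gamma=1$. The lattices with $N=2t^2$ and $\mathbf b=(1,2t-1)$ have this shape, because their duals have basis $(t,t),(t-1,-t-1)$. For $d=3$, Theorem 3(b) gives
$$\Gamma(\Lambda_{38})=\frac{6\cdot38}{6^3}=\frac{19}{18}=\frac1{\delta_3}.$$

*Upper bound for every $d\ge3$.* In Lemma 11, take $\nu=d/(2\pi)$ and $d\mu=\frac2\pi\frac{da}{1+a^2}$ on $(0,e^d]$. Then $\eta(r)=\frac1\pi\log(1+r^2)$ on that interval, and
$$\Omega=\Big\{y:\prod_j(1+4y_j^2)<e^{d/2}\Big\}.$$
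Since $(1+a^2)(1+b^2)\ge\max\{1,(a-b)^2\}$, we have
$$\Omega-\Omega\subset E=\Big\{h:\prod_j\max(1,4h_j^2)<e^d\Big\}.$$
The set $E$ is bounded and Jordan measurable, and
$$\operatorname{vol}E<e^d\left(\int_{\mathbb R}\frac{ds}{\max(1,4s^2)}\right)^d=(2e)^d .$$
By the Minkowski–Hlawka theorem, some lattice $\Lambda^*$ of determinant $(2e)^d$ has no nonzero point in $E$. Lemma 11 gives $\kappa(\Lambda)\ge d/(2\pi)$. Therefore
$$\Gamma_d\le d!\,(4\pi e/d)^d\le e\sqrt d\,(4\pi)^d .\qquad∎$$

## Appendix E. Proof of Theorem 5

Normalize $\det\Lambda=1$.

(a) Up to rotation, the hexagonal lattice is the unique optimal planar lattice for packing, and also for covering. Its dual is hexagonal, with minimal length $s$ satisfying $s^2=2/\sqrt3$. Modulo $90^\circ$, the directions of the minimal vectors are $30^\circ$ apart. One of them is therefore within $15^\circ$ of an axis, so
$$s\le w\le s(\cos15^\circ+\sin15^\circ)=s\sqrt{3/2}.$$
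By Theorem 3(a), $\Gamma=2/w^2$, which lies in $[2/\sqrt3,\sqrt3]$. The upper value occurs when a minimal dual vector lies on an axis.

(b) Take an optimal lattice for the chosen criterion, and rotate it so that a shortest dual vector lies on an axis. Minkowski's theorem gives $\kappa^d\le w^d\le2^d/\omega_d$. Lemma 12 supplies rank-1 lattices with this shape. They are optimal for the criterion because both radii depend continuously on the lattice. ∎

## Appendix F. Proof of Theorem 6

We use the determinant argument of Srinivas et al. (2010), with a shrinking regularizer as in Iwazaki (2025). We also use the inequality of Brudnyi and Ganzburg (1973): for a measurable subset $E$ of the cube and $\deg p\le n$,
$$\max_K|p|\le(4d/\operatorname{vol}E)^n\sup_E|p|.\tag{10}$$

Fix $\tau\in(0,1/4)$. Let $n$ be the largest integer with $D=\binom{n+d}d\le(1-2\tau)N$, and put $S=\lceil(1-\tau)N\rceil$.

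At each of the first $S$ steps, at least $\tau N$ disjoint balls are unused. Their union $E$ has volume at least $c'\tau/(\log N)^d$, where $c'>0$ is fixed. By (5) and (10), every $p=\langle\mathbf c,\phi\rangle$ satisfies $\|\mathbf c\|^2\le H\max_Ep^2$. Here $H\ge1$ does not depend on the step or on $\lambda$, and $\log H=O(n\log\log n)$. Choose $\lambda=(4NH)^{-1/\tau}$.

Let $q_s$ be the maximum found at step $s$, and let $G_S$ be the matrix after $S$ steps. Since $\|\phi\|^2\le D$ on the cube,
$$\prod_{s\le S}(1+q_s)=\frac{\det G_S}{\lambda^D}\le(2N/\lambda)^D .$$
As $D/S\le1-\tau$, some $s\le S$ has $q_s\le(2N/\lambda)^{1-\tau}$. At this step $Hq_s\lambda\le1/2$. Cauchy–Schwarz gives
$$\|\mathbf c\|^2\le H\max_Ep^2\le Hq_s\Big(\lambda\|\mathbf c\|^2+\sum_{x\in X'}p(x)^2\Big).$$
Rearranging, $\|\mathbf c\|^2\le\lambda^{-1}\sum_{x\in X'}p(x)^2$. Hence $\max_K|p|\le N\lambda^{-1/2}\max_{X'}|p|$.

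By the Hahn–Banach theorem, Lemma 7(b) applies with $L=N\lambda^{-1/2}=e^{o(n\log n)}$. Therefore
$$\log\sigma(X')\le-\left(\tfrac12-o(1)\right)n\log n,\qquad n\sim\big((1-2\tau)\,d!\,N\big)^{1/d}.$$
Let $\tau\to0$ slowly with $N$, and apply (1). Lemma 13 gives the matching lower bound. ∎
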